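# Sample-and-Hold Safety without Control Authority: Violation Bounds from the Depth of Lie Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast sampling keeps safety violations small when a Lipschitz safeguarding controller exists, and can remove them when the input also acts on the barrier function at every boundary point. This paper asks what fast sampling achieves with neither property. For a smooth control-affine system and a compact safe set, we define an integer $q$ by a second-order test along nested Lie brackets of the input fields. When $q$ is finite, we construct a controller with small sampling period $T$ and large input bound $U$ whose violation is $O(T^{2/(q+2)}+U^{-2/(q+1)})$. Under nondegeneracy and rank conditions at one boundary point, no controller with this input bound and with inter-event times at least $T$ improves the order. The exponent depends on how deeply the brackets are nested, which can be far less than their length. For a sideways-slipping vehicle with $N$ trailers in a ball of radius less than two, $q=N$ at all hitch angles, although the shortest useful bracket can have length exponential in $N$.

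## I. Introduction

A digital controller holds each input until its next update, so enforcing a safety constraint requires a sufficiently high update rate. Control barrier functions [2] provide a way to estimate that rate. Bahati, Ong, and Ames [1] showed that, under regularity assumptions, sampling a Lipschitz safeguarding controller for the set $\{h\ge0\}$ keeps the state in $\{h\ge-d\}$. For a linear barrier condition, their sampling period is proportional to $d$. They also showed that adding a multiple of $\mathcal L_gh^\top$ to the controller gives $d=0$, provided $\mathcal L_gh\neq0$ on the whole boundary. Related work treats practical safety through approximate discrete models [3], margins quadratic in the sampling period [4], and event-triggered updates [5]. These guarantees start from a feasible barrier condition.

Underactuated systems often lack this starting point. States with $\mathcal L_gh=0$ cause violations in sampled implementations [6], and topology can rule out strict barrier functions altogether [7], [8]. If the drift points outward at a boundary state with $\mathcal L_gh=0$, no safeguarding controller exists and some violation is certain. It is then natural to ask whether fast sampling can still make the violation small, and how fast it has to be.

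Oscillating inputs can produce motion along Lie brackets [9], [10], and brackets have been used in inward pointing conditions for state constraints [11]. The classical estimates for such motion are the ball-box theorem [12] and the complexity bounds for sub-Riemannian tubes [13], [14]. Their exponents are bracket *lengths*. A smooth barrier function, however, leaves room of Euclidean size $\sqrt d$ in every direction along the boundary. A controller can use that room in ways these estimates do not capture.

Our main contribution is the order of the least violation under sampling period $T$ and input bound $U$:

$$
\omega_q(T,U)=T^{2/(q+2)}+U^{-2/(q+1)}. \tag{1}
$$

Here $q$ comes from a pointwise test involving bracket *depth*. The upper bound (Theorem 1) holds for smooth data and a compact safe set whenever the test gives a finite $q$. It needs neither a safeguarding controller nor control authority. The matching lower bound (Theorem 2) needs nondegeneracy and rank conditions at one boundary point, and it covers event-triggered sampling. Under similar rank conditions, we also find the order of the smallest ball in which the state can be held forever (Theorem 3). To our knowledge, these rates are new.

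The proofs adapt three known ideas. Errors cancel in group commutators, as in the Solovay–Kitaev algorithm [15]. Reordering iterated derivatives yields functions that vanish to high order, as for privileged coordinates [12]. The lowest level of our second-order test appears in the theory of small-time attainability [16].

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal L_Y$ for the Lie derivative along $Y$, and $[X,Y]=DY\,X-DX\,Y$. Smooth means $C^\infty$. The positive constants $K$ and $c$ may change from line to line, but never depend on $T$, $U$, the small parameters $r$ and $d$, or the initial state. We write $a\asymp b$ if $cb\le a\le Kb$.

## II. Safety Without a Safeguarding Controller

This section defines the least violation and the test that determines its order.

*Sample-and-Hold Systems.* We consider

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{2}
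$$

with safe set $\mathcal C=\{x:h(x)\ge0\}$.

**Assumption 1** *(Smooth Compact Safe Set):* The maps $f,g,h$ are smooth, $\mathcal C$ is nonempty and compact, and $Dh\ne0$ wherever $h=0$. •

An input is *admissible* if $\|u\|\le U$ and $u$ is constant on each interval $[iT,(i+1)T)$.

**Definition 1** *(Least Violation):* The number $d^*(T,U)$ is the infimum of all $d\ge0$ such that, from every $x_0\in\mathcal C$, some admissible input yields a trajectory with $h(x(t))\ge-d$ for all $t\ge0$. •

Any such $d$ can be achieved by a sampled state feedback, possibly discontinuous. At each state from which a suitable input exists, apply the first value of one such input.

*Bracket Depth.* Let $g_1,\dots,g_m$ be the columns of $g$. Define increasing finite-dimensional real vector spaces of vector fields by

$$
\mathfrak g_0=\{0\},\qquad \mathfrak g_1=\operatorname{span}\{g_1,\dots,g_m\},\qquad
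\mathfrak g_{j+1}=\mathfrak g_1+\operatorname{span}\{[X,Y]:X,Y\in\mathfrak g_j\}.
$$

Elements of $\mathfrak g_j$ have *depth* at most $j$. Both entries of a bracket may themselves be brackets, so depth $j$ allows length up to $2^{j-1}$. The subspaces $\Delta_j(x)=\{Y(x):Y\in\mathfrak g_j\}$ form the derived flag of $g$.

**Definition 2** *(Critical Points):* For an integer $q\ge0$, a point $x\in\partial\mathcal C$ is *$q$-critical* if

$$
\mathcal L_fh(x)\le0,\qquad
\mathcal L_Yh(x)=0\ \ \forall\,Y\in\mathfrak g_{q+1},\qquad
\mathcal L_Y^2h(x)\le0\ \ \forall\,Y\in\mathfrak g_q.
$$

It is *nondegenerate* if, in addition, $\mathcal L_fh(x)<0$ and $\mathcal L_Y^2h(x)<0$ for every $Y\in\mathfrak g_{\max\{q,1\}}$ with $Y(x)\ne0$. •

The $0$-critical points are those where $\mathcal L_gh=0$ and the drift does not point inward. The control authority assumption of [1] excludes them all. Every $(q+1)$-critical point is $q$-critical. When critical points exist, the integer in (1) is the largest order that occurs.

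## III. Practical Safety from Nested Brackets

We first construct maneuvers for the system without drift, then bound the effect of the drift, and finally assemble a controller. All trajectories in this section stay near $\mathcal C$. We may therefore cut off $f$ and $g$ outside a neighborhood of $\mathcal C$ and assume that they have compact support.

### A. Motion Along Brackets

A *word* is a sequence of letters $v_1,\dots,v_L\in\mathbb R^m$. Following each field $gv_i$ in turn for unit time defines diffeomorphisms $\Phi^s$, $0\le s\le L$, with final map $\Phi=\Phi^L$. The *inverse word* $-v_L,\dots,-v_1$ has intermediate maps $\Phi^{L-s}\circ\Phi^{-1}$ and final map $\Phi^{-1}$.

Our words depend on a small parameter $r$, with $1/r$ an integer. For maps, $O(r^p)$ means that the map and each of its derivatives in $x$ are bounded by a constant times $r^p$, uniformly in $x$ and $s$.

**Lemma 1** *(Long and Short Words):* Let $j\ge1$.

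(a) For every $Y\in\mathfrak g_j$ there is a *long word* with

$$
\Phi=\mathrm{id}+rY+O(r^2),\qquad \Phi^s=\mathrm{id}+r(\tau Y+V)+O(r^2),
$$

where $\tau=\tau(s,r)\in[0,1]$ and $V=V(s,r)$ lies in a bounded subset of $\mathfrak g_{j-1}$.

(b) For every $Y\in\mathfrak g_{j+1}$ there is a *short word* with

$$
\Phi=\mathrm{id}+r^2Y+O(r^3),\qquad \Phi^s=\mathrm{id}+rV+O(r^2),
$$

where $V=V(s,r)$ lies in a bounded subset of $\mathfrak g_j$.

In both cases the word has $O(r^{1-j})$ letters, each of norm $O(r)$.

*Proof.* For $j=1$ and $Y=gv$, the single letter $rv$ proves (a). We show that (a) for $j$ implies (b) for $j$, which in turn implies (a) for $j+1$.

Write $Y\in\mathfrak g_{j+1}$ as $gv+\sum_i[A_i,B_i]$ with $A_i,B_i\in\mathfrak g_j$. Consider one pair $A,B$. Their long words have final maps $P=\mathrm{id}+rA_r$ and $Q=\mathrm{id}+rB_r$, where $A_r=A+O(r)$ and $B_r=B+O(r)$. Then

$$
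Q\circ P-P\circ Q=r(B_r\circ P-B_r)-r(A_r\circ Q-A_r)=r^2[A,B]+O(r^3).
$$

Composing on the right with $(P\circ Q)^{-1}=\mathrm{id}+O(r)$ gives

$$
Q\circ P\circ Q^{-1}\circ P^{-1}=\mathrm{id}+r^2[A,B]+O(r^3).
$$

This map is realized by the two long words and their inverses. Concatenating these commutators and the letter $r^2v$ gives the final map in (b).

For maps of the form $\mathrm{id}+rV+O(r^2)$, composition adds the fields $V$ and inversion changes their sign. Each intermediate map of the short word is a composition of boundedly many such maps, with $V$ bounded in $\mathfrak g_j$. This proves (b).

Now let $S$ be the final map of the short word, and repeat that word $1/r$ times. We have

$$
S^i=\mathrm{id}+\sum_{a=0}^{i-1}(S-\mathrm{id})\circ S^a. \tag{3}
$$

Fix an order of differentiation. As long as the derivatives of $S^a-\mathrm{id}$ up to that order are bounded by one, those of each summand are bounded by $Kr^2$. Induction gives $S^i=\mathrm{id}+O(r)$ for $i\le1/r$.

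Substituting back into (3) yields $S^i=\mathrm{id}+ir^2Y+O(r^2)$. Composing with an intermediate map from (b) proves (a) for $j+1$, with $\tau=ir$ and $O(r^{-j})$ letters. ∎

Thus each additional level of depth multiplies the number of letters by $O(1/r)$, even if it doubles the length of the bracket.

### B. Drift Error Bounds

To *execute* a word with hold time $\vartheta$, we apply each input $v_i/\vartheta$ to (2) for time $\vartheta$.

**Lemma 2** *(Bounded Drift Error):* For small $r$, executing a word from Lemma 1, or its inverse, gives

$$
\|x(t)-\Phi^{t/\vartheta}(x(0))\|\le Kt
$$

throughout the execution, with $K$ independent of $\vartheta$.

*Proof.* Write $x(t)=\Phi^{t/\vartheta}(\xi(t))$. Differentiating gives $D\Phi^{t/\vartheta}(\xi)\,\dot\xi=f(x)$ between updates. Since $D\Phi^s=I+O(r)$, we obtain $\|\xi(t)-x(0)\|\le Kt$. The maps $\Phi^s$ are uniformly Lipschitz, so the claim follows. ∎

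### C. Achieving Practical Safety

**Assumption 2** *(Finite Order):* For a given integer $q\ge0$, there is no $(q+1)$-critical point. •

For example, if $\Delta_\ell=\mathbb R^n$ on $\partial\mathcal C$ for some $\ell\ge2$, the assumption holds with $q=\ell-2$ for every drift.

**Theorem 1** *(Practical Safety without Control Authority):* Let Assumptions 1 and 2 hold, and let $k_{\rm nom}$ be any controller that is bounded on $\mathcal C$. There is $K_*>0$ such that, whenever $\omega_q(T,U)$ is small enough, a controller with admissible inputs achieves the following for $d=K_*\omega_q(T,U)$ and every $x_0\in\mathcal C$:

1. $h(x(t))\ge-d$ for all $t\ge0$.
2. $h(x(t))\ge0$ for all $t\ge d$, and for all $t\ge0$ if $h(x_0)\ge d$.
3. The sampled nominal input is applied except during maneuvers that begin at states with $h<d$.

*Proof.* By Assumption 2 and compactness, there are $\gamma,\delta>0$ and a finite list of fields such that every $x$ with $0\le h(x)\le\delta$ satisfies at least one of the following:

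- (i) $\mathcal L_fh(x)\ge\gamma$;
- (ii) $\mathcal L_Yh(x)\ge\gamma$ for a listed $Y\in\mathfrak g_{q+2}$;
- (iii) $\mathcal L_Y^2h(x)\ge\gamma$ for a listed $Y\in\mathfrak g_{q+1}$.

For $1\le j\le q+1$, fix a finite spanning set $\mathcal B_j=-\mathcal B_j$ of $\mathfrak g_j$.

*Step 1: Choosing a word.* Suppose that (i) fails at $x$. We find a word with $O(r^{-q})$ letters such that

$$
h(\Phi(x))\ge h(x)+cr^2,\qquad h(\Phi^s(x))\ge h(x)-Kr^2\quad\text{for all }s. \tag{4}
$$

By Lemma 1(a), there is $K_0$ such that the long word of every $Y\in\bigcup_j\mathcal B_j$ satisfies

$$
h(\Phi(x))\ge h(x)+r\mathcal L_Yh(x)-K_0r^2.
$$

First suppose that $\mathcal L_Yh(x)\ge(K_0+1)r$ for some $Y\in\mathcal B_j$. Take the smallest such $j$ and use the long word of $Y$. It gains at least $r^2$. Minimality of $j$ gives $|\mathcal L_Vh(x)|\le Kr$ for $V$ bounded in $\mathfrak g_{j-1}$. Hence

$$
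h(\Phi^s(x))\ge h(x)+r\tau\mathcal L_Yh(x)+r\mathcal L_Vh(x)-Kr^2\ge h(x)-Kr^2.
$$

Otherwise, $|\mathcal L_Vh(x)|\le Kr$ for all $V$ bounded in $\mathfrak g_{q+1}$. The second inequality in (4) then holds for the short words of the fields in (ii). It also holds for the long words of the fields in (iii) and for their inverses.

In case (ii), the short word gains at least $\gamma r^2-Kr^3$. In case (iii), write the final map of the long word as $P=\mathrm{id}+rY_r$. Then $P^{-1}=\mathrm{id}-rY_r+r^2DY\,Y+O(r^3)$, so

$$
h(P(x))+h(P^{-1}(x))-2h(x)=r^2\mathcal L_Y^2h(x)+O(r^3).
$$

Either the long word or its inverse gains at least $\gamma r^2/2-Kr^3$. This establishes (4) for small $r$.

*Step 2: Executing the word.* Fix a small $\epsilon>0$. Choose $r$, with $1/r$ an integer, within a factor of two of

$$
K_1\big(T^{1/(q+2)}+U^{-1/(q+1)}\big),
$$

where $K_1$ is large depending on $\epsilon$. Then $r^2\asymp\omega_q(T,U)$ and $T\le\epsilon r^{q+2}$.

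Let $\vartheta$ be the largest multiple of $T$ not exceeding $\epsilon r^{q+2}$. The executed inputs have norm at most $Kr/\vartheta\le2K\epsilon^{-1}r^{-(q+1)}\le U$. They are therefore admissible.

Each execution lasts at most $K\epsilon r^2$. By Lemma 2, the drift changes the values of $h$ in (4) by at most $K\epsilon r^2$. These constants do not depend on $\epsilon$. For small $\epsilon$, the execution lasts at most $r^2$ and retains half of the gain in (4).

At states where (i) holds, we instead apply $u=0$ for one period, during which $\dot h\ge\gamma/2$.

We have now assigned a maneuver to every state with $0\le h\le\delta$. For some constants $M,\beta>0$, a maneuver of duration $t'$ ends with a gain of at least $\beta t'$, and it never takes $h$ more than $Mr^2$ below its starting value.

*Step 3: The controller.* Decisions are made at time zero and whenever the previous action ends. If $h(x)<(M+1)r^2$, run the maneuver assigned to $x$. Otherwise hold $k_{\rm nom}(x)$ for one period. The latter input is admissible because $U$ is large, and it lowers $h$ by at most $KT\le r^2$ if $\epsilon$ is small.

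By induction, every decision time $t$ satisfies

$$
h(x(t))\ge\min\{h(x_0)+\beta t,\ Mr^2\}\ge0.
$$

Thus the controller is always defined and $h\ge-Mr^2$ at all times. No violation occurs after a decision time with $h\ge Mr^2$, and there is such a time before $(M/\beta+2)r^2$. All three claims follow for large $K_*$. ∎

The second claim shows that the same quantity $\omega_q$ serves as a margin: from initial states that far inside the safe set, the controller is violation-free.

## IV. Unavoidable Safety Violations

We now show that the order in Theorem 1 is optimal under the following condition.

**Assumption 3** *(A Regular Critical Point):* There is a nondegenerate $q$-critical point $\bar x$. The matrix $g(\bar x)$ has rank $m$, and each of $\Delta_1,\dots,\Delta_{q+1}$ has constant dimension near $\bar x$. •

### A. Almost Conserved Quantities

The obstruction comes from functions on which the input has very little effect in a whole Euclidean neighborhood of $\bar x$.

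**Lemma 3** *(Approximate First Integrals):* Suppose that $\Delta_1,\dots,\Delta_p$ have constant dimensions near a point $\bar x$, and that the covector $\lambda$ annihilates $\Delta_p(\bar x)$. There is a smooth $\phi$ with $\phi(\bar x)=0$, $D\phi(\bar x)=\lambda$, and

$$
|\mathcal L_Y\phi(x)|\le K\|x-\bar x\|^{p+1-j}
$$

near $\bar x$, for each $1\le j\le p$ and $Y\in\mathfrak g_j$.

*Proof.* Choose a local frame $Y_1,\dots,Y_n$ with levels $1\le l_1\le\dots\le l_n\le p+1$ such that, for each $j\le p$, the fields of level at most $j$ belong to $\mathfrak g_j$ and form a frame of $\Delta_j$. For $a\le b$, the bracket $[Y_a,Y_b]$ is then a combination, with smooth coefficients, of frame fields of level at most $l_b+1$.

Write $Y_{a_s}\cdots Y_{a_1}\phi$ for an iterated Lie derivative, and call it *ordered* if $a_s\ge\dots\ge a_1$. Up to lower-order terms, the ordered derivatives of length $s$ at $\bar x$ are the partial derivatives of order $s$ in the basis $Y_1(\bar x),\dots,Y_n(\bar x)$. They can therefore be prescribed freely. Choose a polynomial $\phi$ with $\phi(\bar x)=0$ and $D\phi(\bar x)=\lambda$ whose ordered derivatives of lengths $2,\dots,p$ vanish at $\bar x$.

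We claim that, whatever the order of the indices,

$$
Y_{a_s}\cdots Y_{a_1}\phi(\bar x)=0\qquad\text{if }s+l_{a_1}\le p+1. \tag{5}
$$

We use induction on $s$. The case $s=1$ is the hypothesis on $\lambda$.

For $s\ge2$, sort the product by exchanging adjacent factors that are out of order. This never raises the level of the rightmost factor. Each exchange creates an extra term in which the pair is replaced by its bracket. Expand that bracket in the frame and apply the Leibniz rule. The extra term becomes a smooth combination of products of length at most $s-1$.

If the exchanged pair does not include the rightmost factor, these products retain that factor. If it does, their rightmost factors have level at most $l_{a_1}+1$. In both cases they vanish at $\bar x$ by induction. The sorted product vanishes by the choice of $\phi$, which proves (5).

Consequently, if $l_a\le j$, all derivatives of $Y_a\phi$ of order at most $p-j$ vanish at $\bar x$. Every $Y\in\mathfrak g_j$ is a smooth combination of these $Y_a$, so Taylor's theorem completes the proof. ∎

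### B. Least Control Effort

We consider initial states satisfying

$$
\|x_0-\bar x\|^2\le d,\qquad h(x_0)\le d. \tag{6}
$$

These include $\bar x$ and, for small $d$, states with $h(x_0)=d$.

Given $A\ge4$, let $R=\sqrt{Ad}$. Let $\sigma$ be the smaller of $R^2$ and the first time at which $\|x(t)-\bar x\|=R$. By construction,

$$
\sigma+\|x(\sigma)-\bar x\|^2\ge R^2. \tag{7}
$$

**Lemma 4** *(Necessary Effort):* Let Assumptions 1 and 3 hold. Take $A$ large enough and then $d$ small enough. Every locally integrable input whose trajectory satisfies (6) and $h(x(\sigma))\ge-d$ obeys

$$
\int_0^\sigma\|u\|\,dt\ge cR^{1-q}. \tag{8}
$$

*Proof.* Apply Lemma 3 with $p=q+1$ and $\lambda=Dh(\bar x)$ to obtain $\phi$. If $q\ge1$, apply it also with $p=q$ to a basis of the annihilator of $\Delta_q(\bar x)$, and collect the resulting functions in a vector $b$. If $q=0$, set $b(x)=x-\bar x$. Near $\bar x$ we then have

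$$
\|\mathcal L_g\phi\|\le K\|x-\bar x\|^{q+1},\qquad
\|\mathcal L_gb\|\le K\|x-\bar x\|^q, \tag{9}
$$

and $\ker Db(\bar x)=\Delta_q(\bar x)$.

The function $h-\phi$ vanishes at $\bar x$ together with its differential. For $Y\in\mathfrak g_q$, the function $\mathcal L_Y\phi$ vanishes to second order there, so

$$
D^2(h-\phi)(\bar x)[Y,Y]=\mathcal L_Y^2h(\bar x).
$$

By nondegeneracy, this Hessian is negative definite on $\ker Db(\bar x)$. Subtracting a large multiple of $\|b\|^2$ makes it negative definite on $\mathbb R^n$. Hence there is $\gamma>0$ such that, near $\bar x$,

$$
h\le\phi-\gamma\|x-\bar x\|^2+K\|b\|^2,\qquad \mathcal L_f\phi\le-\gamma. \tag{10}
$$

Put $E=R^q\int_0^\sigma\|u\|\,dt$. From (6) we have $\phi(x_0)\le Kd$ and $\|b(x_0)\|\le K\sqrt d$. Integrating along the trajectory and using (9) gives

$$
\phi(x(\sigma))\le Kd-\gamma\sigma+KRE,\qquad
\|b(x(\sigma))\|\le K(\sqrt d+R^2+E).
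$$

Together with (7) and (10), this yields

$$
-d\le h(x(\sigma))\le K(d+R^4+RE+E^2)-\gamma R^2,
$$

with $K$ independent of $A$. If $A\ge4(K+1)/\gamma$ and $KR^2\le\gamma/4$, then $\gamma R^2/2\le K(RE+E^2)$. Therefore $E\ge cR$, which is (8). ∎

### C. Time-Triggered and Event-Triggered Sampling

The effort (8) has to be spent inside a ball of radius $R$, where one held input can spend only a limited amount. Suppose that $u$ is constant on an interval $I$ during which the state stays in this ball. The displacement over $I$ has norm at most $2R$, and it differs from $|I|\,g(\bar x)u$ by at most $K|I|(1+R\|u\|)$. Since $g(\bar x)$ has rank $m$, small $R$ gives

$$
\int_I\|u\|\,dt\le K(R+|I|). \tag{11}
$$

**Theorem 2** *(Unavoidable Violation):* Let Assumptions 1 and 3 hold. There is $c_*>0$ such that the following holds whenever $\omega_q(T,U)$ is small enough and $d=c_*\omega_q(T,U)$. Let $u$ be piecewise constant, with $\|u\|\le U$ and update times $0=t_0<t_1<\cdots$ satisfying $t_{i+1}-t_i\ge T$. Then every trajectory starting in (6) reaches a state with $h<-d$.

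*Proof.* Fix $A$ large, and suppose that $h(x(\sigma))\ge-d$. At most $1+R^2/T$ holding intervals meet $[0,\sigma]$. By (8) and (11),

$$
cR^{1-q}\le\int_0^\sigma\|u\|\,dt\le\min\big\{UR^2,\ KR(1+R^2/T)\big\}.
$$

The first upper bound gives $U^{-2/(q+1)}\le KR^2$. If $q\ge1$ and $R$ is small, the second gives $T^{2/(q+2)}\le KR^2$.

For $q=0$, we show directly that $T<R^2$. Otherwise $u$ is constant on $[0,\sigma)$, and $\|\sigma u\|\le KR$ by (11). Set $Y=\sigma gu$. The point $x(\sigma)$ is reached from $x_0$ by following $\sigma f+Y$ for unit time. Taylor's theorem gives

$$
h(x(\sigma))\le h(x_0)+\mathcal L_Yh(x_0)+\sigma\mathcal L_fh(\bar x)+\tfrac12\mathcal L_Y^2h(\bar x)+KR^3.
$$

Here $|\mathcal L_Yh(x_0)|\le KR\sqrt d$, because $\mathcal L_gh(\bar x)=0$. Moreover, either $\sigma=R^2$, or the state has moved at least $R/2$ and so $\|\sigma u\|\ge cR$. In both cases nondegeneracy implies

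$$
h(x(\sigma))\le d+KR\sqrt d-cR^2+KR^3,
$$

with constants independent of $A$. For large $A$ and small $d$ the right side is below $-d$, a contradiction.

For every $q$ we have thus obtained $\omega_q\le KR^2=KAc_*\,\omega_q$. This is impossible when $c_*$ is small enough. ∎

The theorem places no restriction on how the inputs or update times are selected. In particular, it applies to every trigger law with minimum inter-event time $T$. Combining it with Theorem 1 answers the question posed in the introduction.

**Corollary 1** *(Order of the Least Violation):* If Assumptions 1–3 hold with the same $q$, then for all small $T$ and large $U$,

$$
d^*(T,U)\asymp T^{2/(q+2)}+U^{-2/(q+1)}.
$$

Equivalently, a tolerance $d$ requires a sampling frequency of order $d^{-(q+2)/2}$ and inputs of order $d^{-(q+1)/2}$, and these suffice. An excess of one resource cannot make up for a shortage of the other.

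**Remark 1** *(Nondegeneracy):* Suppose that the largest order of a critical point is $q\ge1$, attained at a point $\bar x$ where the rank conditions hold. Replace $h$ by $h-\eta\|x-\bar x\|^2$ and $f$ by $f-\eta\nabla h$. For every small $\eta>0$, the point $\bar x$ becomes nondegenerate. Assumption 2 persists, because the alternatives (i)–(iii) survive small perturbations. Thus Corollary 1 applies after an arbitrarily small change of the data. •

**Remark 2** *(Higher-Order Holds):* For $q\ge1$, Theorem 2 also holds for piecewise polynomial inputs of any fixed degree. Equivalence of norms on polynomials gives $\int_I\|u\|\le K\max_{t\in I}\|\int_{\inf I}^tu\|$, with $K$ independent of $I$. The displacement argument then yields (11) again. •

### D. Small Safe Sets

The violations above are transient, because the state eventually gains room inside $\mathcal C$. In a small safe set, the need for fast sampling persists. Let $r^*(T,U)$ be the infimum of the radii of balls centered at a point $\bar x$ in which some admissible trajectory from $\bar x$ remains for all time.

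**Theorem 3** *(Smallest Maintainable Ball):* Let $f$ and $g$ be smooth, let $g(\bar x)$ have rank $m$, and let $\ell\ge2$. Suppose that $\Delta_1,\dots,\Delta_{\ell-1}$ have constant dimensions near $\bar x$, that $\Delta_\ell(\bar x)=\mathbb R^n$, and that $f(\bar x)\notin\Delta_{\ell-1}(\bar x)$. Then, for small $T$ and large $U$,

$$
r^*(T,U)\asymp T^{1/\ell}+U^{-1/(\ell-1)}.
$$

*Proof.* For the upper bound, fix a small $\epsilon>0$ and take $r$ comparable to a large multiple of the right side. As in Step 2 of Theorem 1, the long words of finitely many fields in $\mathfrak g_\ell$ can be executed admissibly with hold time at most $\epsilon r^\ell$. Each execution lasts at most $K\epsilon r$.

Use a local frame from $\mathfrak g_\ell$ together with its negatives. For $e=x-\bar x$ small, one of these fields satisfies $e^\top Y(x)\le-\gamma\|e\|$, with $\gamma>0$ fixed. By Lemmas 1 and 2, executing its word gives a new error $e^+$ within $K(r^2+\epsilon r)$ of $e+rY(x)$. For small $\epsilon$ and $r$,

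$$
\|e^+\|^2\le\|e\|^2-\gamma r\|e\|+Kr^2.
$$

Repeating this choice keeps $\|e\|\le Kr$, both at the ends of executions and during them.

For the lower bound, choose $\lambda$ annihilating $\Delta_{\ell-1}(\bar x)$ with $\lambda f(\bar x)<0$, and take $\phi$ from Lemma 3. If a trajectory stays in a small ball of radius $R$, then (11) bounds the increment of $\phi$ over each period by

$$
-cT+KR^{\ell-1}\min\{UT,\ R+T\}.
$$

This quantity cannot be negative, since $\phi$ is bounded on the ball. Hence $R^{\ell-1}\ge c/U$ and $R^\ell\ge cT$. ∎

## V. Application to a Vehicle with Trailers

### A. Model

We use the kinematic model of a tractor with $N\ge0$ trailers and unit hitch lengths [17]. The state is $x=(p_1,p_2,\theta_0,\dots,\theta_N)\in\mathbb R^{N+3}$. Here $(p_1,p_2)$ and $\theta_0$ are the position and heading of the last body, and $\theta_N$ is the heading of the tractor. Define

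$$
Z_0=\cos\theta_0\,\partial_{p_1}+\sin\theta_0\,\partial_{p_2},\qquad
Z_i=\sin(\theta_i-\theta_{i-1})\,\partial_{\theta_{i-1}}+\cos(\theta_i-\theta_{i-1})\,Z_{i-1}.
$$

The input fields are $g_1=\partial_{\theta_N}$ and $g_2=Z_N$. We add a constant slip $f=-v\,\partial_{p_2}$ with $v>0$.

At every state, $Z_i$ and $[\partial_{\theta_i},Z_i]$ span the same plane as $\partial_{\theta_{i-1}}$ and $Z_{i-1}$. This gives the known derived flag [18]:

$$
\Delta_j=\operatorname{span}\{\partial_{\theta_N},\dots,\partial_{\theta_{N-j+1}},Z_{N-j+1}\}\quad(1\le j\le N+1),\qquad \Delta_{N+2}=\mathbb R^{N+3}.
$$

The rank conditions therefore hold at all hitch angles.

### B. Least Violation

Let $x^*$ be any configuration with $\theta_0=0$, so that the slip is sideways for the last body. Take

$$
h(x)=\rho^2-\|x-x^*\|^2,\qquad 0<\rho<2.
$$

Assumption 2 holds with $q=N$, because $\Delta_{N+2}$ is the whole space.

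Let $\bar x$ be obtained from $x^*$ by decreasing $p_2$ by $\rho$. Then $Dh(\bar x)=2\rho\,dp_2$ annihilates $\Delta_{N+1}(\bar x)$, and $\mathcal L_fh(\bar x)=-2\rho v$. Every $Y\in\mathfrak g_{N+1}$ satisfies $\mathcal L_Yp_2=\tan\theta_0\,\mathcal L_Yp_1$ near $\bar x$. At $\bar x$, it follows that

$$
\mathcal L_Y^2h=-2\|Y\|^2+2\rho\,(\mathcal L_Y\theta_0)(\mathcal L_Yp_1)\le-(2-\rho)\|Y\|^2.
$$

Thus Assumption 3 also holds with $q=N$. Corollary 1, and Theorem 3 applied at $x^*$, give

$$
d^*\asymp T^{2/(N+2)}+U^{-2/(N+1)},\qquad r^*\asymp T^{1/(N+2)}+U^{-1/(N+1)}.
$$

In particular, every $q\ge0$ occurs for a system with two inputs. The feedback $\frac1\varepsilon\mathcal L_gh^\top$ alone cannot achieve these bounds. It vanishes along the whole drift trajectory from $\bar x$, so its violation is unbounded for every $\varepsilon$ and $T$.

### C. Depth Versus Length

Suppose now that all hitch angles at $x^*$ are right angles. The degree of nonholonomy there is the Fibonacci number $F_{N+3}$ [17], where $F_1=F_2=1$. We check that no shorter bracket acts on $h$ at $\bar x$.

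Run the system without drift from $\bar x$, with bounded inputs, for a short time $t$. Let $V_i$ and $\Omega_i$ be the total distance and total angle traveled by body $i$. The model gives

$$
\Omega_{i-1}\le V_i,\qquad V_{i-1}\le V_i(\Omega_i+\Omega_{i-1}),\qquad |p_2(t)-p_2(0)|\le V_0\Omega_0.
$$

By induction, $V_{N-j}\le Kt^{F_{j+2}}$ and $\Omega_{N-j}\le Kt^{F_{j+1}}$. Hence $p_2$ changes by at most $Kt^{F_{N+3}}$. A bracket $Y$ of length $s$ is the leading term $t^sY(\bar x)$ of the displacement along a path of duration $O(t)$. Therefore $\mathcal L_Yh(\bar x)=0$ whenever $s<F_{N+3}$.

With five trailers, every bracket that acts on $h$ at $\bar x$ has length at least $21$. Counting length would suggest the sampling exponent $2/21$, while the true exponent is $2/7$, the same as for aligned trailers.

## VI. Conclusion

For smooth systems and compact safe sets whose critical points have bounded order, fast sampling and large inputs make violations small even when no safeguarding controller exists. Under nondegeneracy and rank conditions, we have determined the optimal order in both resources and shown that it is set by bracket depth. The constants are not explicit, and the construction uses only brackets of the input fields. Sharp rates at degenerate critical points, or where the derived flag changes dimension, remain open.
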